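# Underestimating the Expert in Interactive Robot Education

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot trained from pairwise preferences must assume some level of noise in the expert's judgments, and the usual advice is to assume too much rather than too little. This paper determines the worst-case long-run cost of that advice for *Interactive Bayesian Policy Search* (IBPS). Let $\alpha\le 1$ be the ratio of the true noise scale to the assumed one. On every finite task, IBPS eventually returns only trajectories that are optimal for a utility within angle $\arccos\alpha$ of the expert's. This angle cannot be reduced. There are tasks on which, for nearly every utility drawn from the robot's own prior, the expert never makes a mistake and the robot is nevertheless held forever to about a fraction $\alpha$ of the optimal utility. For every $\alpha<1$, permanent failure already occurs in dimension four.

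## 1 Position of the problem

In the IBPS framework of Akrour, Schoenauer and Sebag [1] (see also [2]), a robot demonstrates a trajectory and an expert compares it with the best one so far. The robot updates a posterior over unit utility vectors, then chooses its next demonstration by the Expected Utility of Selection (EUS) criterion of [14]. The experiments of [1] distinguish the expert's noise scale $M_E$ from the scale $M_A\ge M_E$ assumed by the agent, and find that a pessimistic robot learns more slowly.

Is slowness the only cost? If the education goes on forever, how good is the policy returned by a robot that underestimates its expert?

The contribution of the paper is a sharp answer in terms of $\alpha=M_E/M_A$. The returned trajectory $\hat u$ eventually satisfies
$$\langle w^*,u-\hat u\rangle\le\sqrt{1-\alpha^2}\;\|u-\hat u\|\qquad\text{for every trajectory }u, \tag{1}$$
where $w^*$ is the true utility, and the factor $\sqrt{1-\alpha^2}$ is optimal.

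**Notations.** $\mathbf W$ is the unit sphere of $\mathbb R^D$, $D\ge2$, with uniform probability measure $\mathrm dw$. Norms are Euclidean, $x^+=\max(x,0)$, and $\mathrm{kl}$ is the relative entropy between two Bernoulli laws.

The closest study of a wrong noise level is that of Ghosal et al. [9]. From experiments and an analysis of single observations, they recommend underestimating the human's rationality, and argue that this is harmless when the human makes no mistakes. Sloman et al. [13] report that assuming more noise reduces the bias of adaptive designs. Hong et al. [11] bound the reward error caused by a wrong human model, for non-adaptive data and under strong log-concavity. Bound (1) covers adaptive queries and involves no curvature, dimension or conditioning constant.

For a correctly specified model, Astudillo et al. [3] prove that EUS over freely chosen pairs has Bayesian regret $o(1/t)$ on finite domains, under conditions that keep the answers uniformly informative. They also show that a related expected-improvement rule can be inconsistent. The case $\alpha=1$ of (1) gives almost sure consistency, without a rate, both for free pairs and for the best-so-far rule of IBPS. The prior is allowed to contain near ties.

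The idea that a wrong model can sustain itself through the data it chooses comes from the theory of misspecified learning [4, 6, 10]. Fudenberg et al. [8] show that limit actions must be uniform Berk–Nash equilibria, and that uniformly strict ones are reached with high probability from suitable initial beliefs. Here the upper bound does not assume that the queries converge. The matching lower bound starts from the uniform prior, with $w^*$ drawn from that same prior.

The upper bound is presented in section 2 and the lower bounds in section 3. Their scope is discussed in section 4. All proofs are in the supplementary material.

## 2 IBPS with a pessimistic noise model

A *task* is a finite set $U\subset\mathbb R^D$ of at least two trajectories, described by their features. Each can be demonstrated verbatim, as in a deterministic Markov Decision Process. The utility of $u$ is $\langle w^*,u\rangle$, with $w^*\in\mathbf W$.

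### 2.1 Preference and noise model

A *link* is a nondecreasing, Hölder continuous function $F:\mathbb R\to[0,1]$ that satisfies $F(-z)=1-F(z)$ and is strictly increasing on $\{0<F<1\}$. Examples are the logistic link, the Gaussian link and the *ridge link* of [1]:
$$F(z)=\frac12+\frac z2\Big(1+\log\frac1{|z|}\Big)\quad(|z|\le1),\qquad F(z)=1\quad(z\ge1).$$

The expert prefers $u$ to $u'$ with probability $F(\langle w^*,u-u'\rangle/M_E)$, independently at each query. Under the ridge link, a utility margin of at least $M_E$ is therefore never misjudged.

The robot uses the same link with a scale $M_A\ge M_E>0$. After $t$ judgments, its posterior $p_t$ has density on $\mathbf W$ proportional to
$$L_t(w)=\prod_{s\le t}F\big(\langle w,\ \text{winner}_s-\text{loser}_s\rangle/M_A\big).$$
Expectation under $p_t$ is written $\mathbb E_t$.

### 2.2 Active policy selection

The *incumbent* $u_t$ is the winner of judgment $t$, and $u_0$ is given. IBPS demonstrates a *challenger* $u\ne u_t$ that maximizes the noiseless EUS, $\mathbb E_t\max(\langle w,u\rangle,\langle w,u_t\rangle)$. Equivalently, it maximizes the *gain*
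$$G_t(u)=\mathbb E_t\,\langle w,u-u_t\rangle^+ .$$
If stopped, it returns a trajectory $\hat u_t$ that maximizes $\langle\mathbb E_tw,u\rangle$. Ties are broken by a fixed rule, which for $\hat u_t$ favors the incumbent. The posterior and both maximizations are exact.

The *free-pair* variant maximizes the EUS over all pairs of distinct trajectories.

### 2.3 The visible cap

In the robot's model, the expert answers exactly like the vector $q=w^*/\alpha$. When $\alpha<1$, this vector lies outside the sphere. The part of the sphere visible from $q$ is the cap
$$\mathcal C_\alpha=\{w\in\mathbf W:\ \langle w,w^*\rangle\ge\alpha\}.$$
If $w$ is outside the cap, the segment from $w$ to $q$ crosses the sphere again inside the cap. The crossing point predicts every possible comparison at least as well as $w$ does. The following lemma turns this into a statement about the posterior. Let $\Lambda_t(w)=\log L_t(q)-\log L_t(w)$.

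**Lemma 1** For any link and any adaptive query rule, the following hold almost surely for all $\varepsilon,\eta>0$.

i) There is a finite $C$ such that $p_t(\mathcal C_{\alpha-\varepsilon})\ge t^{-C}$ for all large $t$.

ii) $p_t(\mathcal C_{\alpha-\varepsilon})\to1$ along the times $t$ at which $\min_{\mathbf W}\Lambda_t\ge\eta t$.

Part ii) settles the times at which no unit vector explains the data well. At the other times, EUS is shown to make the posterior expected loss exponentially small, and the polynomial mass of part i) is then enough.

**Theorem 1** Consider any link, task and starting trajectory. Assume that $w^*$ gives distinct utilities to the trajectories of $U$, as almost every $w^*$ does. Then almost surely, for all large $t$, the trajectory $\hat u_t$ returned by IBPS is optimal for some $w\in\mathcal C_\alpha$. In particular it satisfies (1), and it is optimal for $w^*$ if $M_A=M_E$. The same holds for the free-pair variant.

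The loss disappears if the robot can revise its opinion of the expert. Allowing $\|w\|$ to range over $[1,R]$ amounts to treating the noise scale as an unknown in $[M_A/R,M_A]$.

**Corollary 1** In Theorem 1, replace the prior by the uniform law on $\{1\le\|w\|\le R\}$, with $R>1/\alpha$. Then almost surely $\hat u_t$ is optimal for $w^*$ for all large $t$.

## 3 Permanent failures

This section presents two settings, both with the ridge link. The first shows that no amount of pessimism is harmless. The second shows that Theorem 1 is sharp, even for a typical expert.

### 3.1 Missing the best trajectory in dimension four

**Proposition 1** For every $\alpha<1$ there are a task in $\mathbb R^4$, a starting trajectory, scales $M_E=\alpha M_A$ and a nonempty open set of utilities $w^*$ for which the following holds. The expert never makes a mistake, and the best trajectory is never demonstrated and never returned.

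In this task the expert's margins lie between $M_E$ and $M_A$. The robot expects occasional mistakes at such margins and sees none. It concludes that the margins are larger, and discounts the only region in which the best trajectory is worth trying.

### 3.2 Reaching the edge of the cap for a typical expert

The failure above concerns a small set of experts and a small loss. Both restrictions can be removed in high dimension. When a task fills the unit ball, the best trajectory for $w$ is close to $w$ itself, so Theorem 1 promises about a fraction $\alpha$ of the optimal utility. The next result shows that IBPS may get no more.

**Theorem 2** Fix $\alpha\in(0,1)$ and $\varepsilon>0$. For every large $D$ there are a task $U$ in the unit ball of $\mathbb R^D$, a starting trajectory and scales $M_E=\alpha M_A$ with the following property. If $w^*$ is uniform on $\mathbf W$, then with probability tending to $1$ as $D\to\infty$:

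i) some trajectory has utility at least $1-3\varepsilon$;

ii) every judgment of the expert is correct;

iii) every trajectory that IBPS ever demonstrates or returns has utility at most $\alpha+2\varepsilon$.

The robot first explores a block of features that carries slightly more than a fraction $\alpha$ of the norm of $w^*$. The answers about this block are more reliable than it expects. It explains them by placing nearly all the weight on the block, and never asks about the features that carry the rest. By Theorem 1, a robot with $M_A=M_E$ finds the best trajectory of the same task.

**Corollary 2** For no $\alpha\in(0,1)$ can the factor $\sqrt{1-\alpha^2}$ in (1) be replaced by a smaller constant. Hence $\mathcal C_\alpha$ in Theorem 1 cannot be replaced by $\mathcal C_{\alpha'}$ with $\alpha'>\alpha$.

## 4 Discussion and Perspectives

The cumulative disadvantage observed in [1] can be permanent, and its worst-case size is exactly the angle $\arccos(M_E/M_A)$. At the ratios $1/2$ and $1/4$ used in those experiments, a robot can be held to about one half or one quarter of the optimal utility.

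Expert mistakes are not needed for this to happen. The cause is the combination of a normalized utility with a fixed noise scale, which leaves the robot only one explanation for unexpected consistency: a different direction for $w$. Redrawing the noise threshold at each query, which is how [1] obtains the ridge link, does not help, since nothing about competence is then carried between queries. Learning one persistent scale does help (Corollary 1).

The results have three limitations. Theorem 1 is asymptotic and assumes verbatim demonstrations. The lower bounds use the bounded noise band of the ridge link, so sharpness for the logistic and Gaussian links remains open. Finally, the tasks of section 3 are constructed for the purpose, and the one in Theorem 2 has exponentially many trajectories. Further work should determine the worst-case angle in each fixed dimension, starting with $D=2$ and $D=3$.

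## 5 Supplementary Material

This supplementary material proves the results in the order in which they were stated.

### 5.1 Proof of Lemma 1

In this subsection and the next, $C$ denotes finite constants that may depend on the run, but not on $t$, $w$ or $\eta$.

Orient each of the $P$ pairs of trajectories, and associate with it $d=(u-u')/M_A$ and $g_d=F(\langle q,d\rangle)$. Its successive answers may be drawn in advance as an i.i.d. Bernoulli($g_d$) sequence. If the pair has been asked $n_d$ times, with empirical frequency $\hat g_d$, then
$$\Lambda_t(w)=\sum_d n_d\,\ell_d(\langle w,d\rangle),\qquad \ell_d(z)=\mathrm{kl}(\hat g_d,F(z))-\mathrm{kl}(\hat g_d,g_d).$$

A block of $n$ answers with frequency $x$ satisfies $\Pr(n\,\mathrm{kl}(x,g_d)>y)\le2e^{-y}$. By the Borel–Cantelli lemma, almost surely $n\,\mathrm{kl}(x,g_d)\le C\log t$ for all $t\ge2$ and all blocks of consecutive answers among the first $t$ of each sequence. Also, almost surely, $\hat g_d\to g_d$ as $n_d\to\infty$. Fix a run with both properties. Three facts follow.

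**(a)** For $s\le t$ and all $w$, $\Lambda_t(w)\ge\Lambda_s(w)-C\log t$. Indeed, each block contributes at least $-n\,\mathrm{kl}(x,g_d)$.

**(b)** If $w'$ is on the segment $[w,q]$, then $n_d\ell_d(\langle w',d\rangle)\le n_d\ell_d(\langle w,d\rangle)+C\log t$. Indeed, $\ell_d$ is quasi-convex, vanishes at $\langle q,d\rangle$, and is at least $-\mathrm{kl}(\hat g_d,g_d)$.

**(c)** If $\Lambda_t(w_0)\le y$ with $y\ge0$, then $\Lambda_t\le y+1$ on the ball of radius $e^{-C(y+\log t)}$ around $w_0$.

To prove (c), note that each pair satisfies $n_d\,\mathrm{kl}(\hat g_d,F(\langle w_0,d\rangle))\le y+C\log t$. We have $\mathrm{kl}(x,p)\ge x\log(x/p)-x$, and an observed outcome has frequency at least $1/n_d$. So each observed outcome has probability at least $e^{-y-C\log t}$ under $w_0$. By Hölder continuity, each of the $t$ factors of $L_t$ keeps at least a fraction $1-1/(2t)$ of its value on the stated ball.

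Suppose $\alpha=1$. Then $\Lambda_t(w^*)=0$, so part ii) is void. Part i) follows from (c) and the bound $\Lambda_t\ge-C\log t$.

Suppose now $\alpha<1$, and consider the inversion
$$\varphi(w)=q+\lambda(w)(w-q),\qquad \lambda(w)=\frac{\|q\|^2-1}{\|w-q\|^2}.$$
It is a smooth involution of $\mathbf W$, so its Jacobian is bounded above and below. On $\mathbf W$, $\lambda(w)<1$ exactly when $w\notin\mathcal C_\alpha$. In that case $\varphi(w)$ lies in $\mathcal C_\alpha$ and on the segment $[w,q]$. By (b) and a change of variables, $p_t(\mathbf W\setminus\mathcal C_\alpha)\le t^{C}p_t(\mathcal C_\alpha)$. This proves i).

For ii), let $w\notin\mathcal C_{\alpha-\varepsilon}$ satisfy $\eta t\le\Lambda_t(w)<\infty$. Then $\lambda(w)\le\lambda_0$ for a constant $\lambda_0<1$. Some pair has $n_d\ell_d(z)\ge\eta t/P$, where $z=\langle w,d\rangle$. Put
$$z^*=\langle q,d\rangle,\qquad z'=\langle\varphi(w),d\rangle=z^*+\lambda(w)(z-z^*).$$
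We claim that $n_d(\ell_d(z)-\ell_d(z'))\ge ct$ for large $t$, with $c>0$ independent of $w$ and $t$.

The arguments at which a given outcome has positive probability form an open half-line or all of $\mathbb R$. For an observed outcome, this set contains $z$ and $z^*$. Hence $z'$ lies in a compact subset of it that depends only on $d$ and $\lambda_0$. It follows that $\ell_d(z')\le B$ for a constant $B$.

If $\ell_d(z)\ge2B$, the difference is at least $\eta t/(2P)$.

Otherwise $n_d\ge\eta t/(2BP)$ and $\ell_d(z)\in[\eta/P,2B]$, so it suffices to bound $\ell_d(z)-\ell_d(z')$ below by a positive constant. If this failed along a sequence with $t\to\infty$, we could fix $d$ and pass to limits of $z$ and $z'$. Since $\hat g_d\to g_d$, with $\hat g_d=g_d$ when $g_d\in\{0,1\}$, the limits would satisfy
$$0<\mathrm{kl}(g_d,F(z))<\infty,\qquad \mathrm{kl}(g_d,F(z'))\ge\mathrm{kl}(g_d,F(z)).$$
The first relation forces $F(z)\ne g_d$ and $0<F(z)<1$, so $F$ is strictly increasing near $z$. As $z'$ is strictly closer to $z^*$ and on the same side, the second relation is impossible. This proves the claim.

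Applying (b) to the other pairs gives $\Lambda_t(\varphi(w))\le\Lambda_t(w)-ct+C\log t$. Therefore $p_t(\mathbf W\setminus\mathcal C_{\alpha-\varepsilon})\le e^{-ct+C\log t}$. □

### 5.2 Proof of Theorem 1 and Corollary 1

Let $\mathrm{loss}(u,w)=\max_{v\in U}\langle w,v-u\rangle$. Call $u$ *bad* if it is optimal for no $w\in\mathcal C_\alpha$. By compactness there are $\varepsilon\in(0,\alpha/2)$ and $\Delta>0$ such that every bad $u$ has loss at least $\Delta$ throughout $\mathcal C_{\alpha-2\varepsilon}$.

*Many challengers are worse than their incumbent.* Cut time into blocks of $|U|$ rounds. Given the past, all answers in a block are correct with probability at least $2^{-|U|}$. In such a block some challenger is truly worse than its incumbent, since the incumbent cannot improve $|U|$ times in a row. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, almost surely at least $bt$ of the first $t$ rounds have a worse challenger for all large $t$, with $b>0$ constant.

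*One such round certifies its incumbent.* By the pigeonhole principle, for large $t$ there is $s<t$ such that the challenger $u$ is worse than $u_s$ and this pair has already been asked at least $bt/(2P)$ times. Orient the pair so that $g_d>1/2$. If $\langle w,u-u_s\rangle\ge0$, then for large $t$
$$\ell_d(\langle w,d\rangle)\ge\mathrm{kl}(\hat g_d,\tfrac12)-\mathrm{kl}(\hat g_d,g_d)\ge\tfrac12\,\mathrm{kl}(g_d,\tfrac12).$$
Such $w$ therefore have $\Lambda_s(w)\ge c_0t-C\log t$, for a constant $c_0>0$.

Since $u$ maximizes the gain, $\mathbb E_s\,\mathrm{loss}(u_s,w)\le|U|\,G_s(u)$. Multiplying by the normalizing constant of $p_s$ and using (a) gives
$$\int_{\mathbf W}\mathrm{loss}(u_s,w)\,e^{-\Lambda_t(w)}\,\mathrm dw\le e^{-c_0t+C\log t}. \tag{2}$$

*Conclusion.* By (c), we can fix $\eta>0$ so small that, for large $t$, $\min_{\mathbf W}\Lambda_t<\eta t$ implies $\int e^{-\Lambda_t}\mathrm dw\ge e^{-c_0t/4}$. Consider a large $t$.

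If $\min_{\mathbf W}\Lambda_t<\eta t$, then (2) gives
$$\mathbb E_t\,\mathrm{loss}(\hat u_t,w)\le\mathbb E_t\,\mathrm{loss}(u_s,w)\le e^{-c_0t/2}.$$
By Lemma 1 i), a bad trajectory has expected loss at least $\Delta t^{-C}$. So $\hat u_t$ is not bad.

If $\min_{\mathbf W}\Lambda_t\ge\eta t$, Lemma 1 ii) gives $\langle\mathbb E_tw,w^*\rangle\ge\alpha-2\varepsilon>0$. As $\|\mathbb E_tw\|\le1$, the direction of $\mathbb E_tw$ lies in $\mathcal C_{\alpha-2\varepsilon}$. The trajectory $\hat u_t$ is optimal for this direction, so again it is not bad.

To obtain (1), let $\hat u_t$ be optimal for $w\in\mathcal C_\alpha$. Write $w^*=aw+n$, with $n\perp w$ and $a\ge\alpha$. Then $\langle w^*,u-\hat u_t\rangle\le\langle n,u-\hat u_t\rangle$ and $\|n\|\le\sqrt{1-\alpha^2}$.

For the free-pair variant, let $u_s$ denote the truly better member of the selected pair. The other member is worse and maximizes the gain against $u_s$, so the same argument applies.

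For Corollary 1, the support of the prior contains $q$, and $\Lambda_t(q)=0$. By (a) and (c), the normalizing constant and the posterior mass of any fixed neighborhood of $q$ are both at least $t^{-C}$. A trajectory that is suboptimal for $w^*$ has loss bounded below near $q$. Inequality (2), which holds for the new prior with the same proof, excludes it for large $t$. □

### 5.3 Proof of Proposition 1

Let $\beta=(1+\alpha)/2$. Choose an even $k\ge4$ such that $F(\beta)^{k/2}\le F(-1/2)$. Let $a_1,\dots,a_k$ be the vertices of a regular polygon on the unit circle. Write $w=(x,y,z)\in\mathbb R\times\mathbb R^2\times\mathbb R$ and $M=M_A$, with $M$ small. The task consists of
$$u_0=0,\qquad v_i=(-1,a_i,0)\quad(1\le i\le k),\qquad u^*=\eta\,(-1,0,\beta M),$$
where $\eta>0$ is chosen below. The margin of $u_0$ over $v_i$ is $m_i(w)=x-\langle y,a_i\rangle$.

Take any $w^*$ with $\langle w^*,u^*\rangle>0$ and $m_i(w^*)>\alpha M$ for all $i$. This open set contains the point with $x=(\alpha+\beta)M/2$, $y=0$ and $z>0$. The best trajectory is $u^*$, and $u_0$ surely beats every $v_i$.

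As long as $u^*$ has not been demonstrated, the incumbent is $u_0$ and $L_t=\prod_jF(m_j/M)^{n_j}$. Let $n=n_i$ be the smallest count, and let $Z=\int L_t\,\mathrm dw$.

If $\langle w,u^*\rangle>0$, then $x<\beta M$. The $a_j$ come in opposite pairs, so at least $k/2$ margins are below $\beta M$. Hence
$$Z\,G_t(u^*)\le2\eta\,F(\beta)^{nk/2}\le2\eta\,F(-1/2)^n.$$

Now consider the open set on which $m_i\in(-M/2,-M/4)$ and $m_j>M$ for all $j\ne i$. For small $M$ it contains the points with $y=a_i/2$ and $x=1/2-3M/8$. Its measure $c>0$ does not depend on $i$, and
$$Z\,G_t(v_i)\ge\frac{cM}4\,F(-1/2)^n.$$
With $\eta<cM/8$, induction shows that $u^*$ is never demonstrated.

Finally, $L_t$ does not depend on $z$ and is nondecreasing in $x$. So $\mathbb E_tz=0$ and $\mathbb E_tx\ge0$. The expected utility of $u^*$ is thus at most that of the incumbent, and $u^*$ is never returned. □

### 5.4 Proof of Theorem 2

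Besides standard tail bounds for Gaussian vectors and spheres, three published facts are used.

- **(F1)** [7] For each $\delta>0$ and each $N$, there are $J\le C(\delta)N$ vectors $b_j\in\mathbb R^N$ such that $(1-\delta)\|y\|\le\sum_j|\langle y,b_j\rangle|\le\|y\|$ for all $y$.
- **(F2)** [5] A nonzero linear function $X$ of a log-concave random vector satisfies $\Pr(|X|\le y)\le Cy/\mathbb E|X|$, with $C$ universal.
- **(F3)** [12, Chapter 2] A standard Gaussian vector conditioned on a convex set satisfies $\Pr(E)\Pr(E')\le\exp(-\mathrm{dist}(E,E')^2/4)$ for all Borel sets $E,E'$.

**Construction.** We may assume that $\varepsilon\le1/10$ and $\beta:=\alpha+\varepsilon<1-\varepsilon$. From now on, all constants depend only on $\alpha$ and $\varepsilon$, and $D$ is large.

Put $r_0=(1+6/\beta^2)^{-1}$. Let $c_1>0$ be the constant in (6) below, which is valid for any $\delta\le\varepsilon/4$. Set
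$$\zeta=\min(c_1/2,\ \beta^2/6),\qquad A=\frac4{\varepsilon\sqrt\zeta},\qquad\delta=\frac{\zeta\varepsilon}8 .$$
A large constant $k$ is fixed in Claim 4. The scales are
$$\tau=D^{-6},\qquad\mu=D^{-13},\qquad\rho=D^{-25},\qquad M_A=(1-\varepsilon/2)\rho,\qquad h=(3+2A)\rho/\mu .$$

Split $\mathbb R^D=H\oplus S\oplus T$ orthogonally, with $\dim H=N=\lfloor\beta^2D\rfloor$ and $\dim S=k$. Let $e_1,\dots,e_k$ be an orthonormal basis of $S$, and write $z_i=\langle w,e_i\rangle$.

Take $b_j\in H$ as in (F1). By starting from $\delta/2$ and deleting the short vectors, we may assume $\|b_j\|\ge D^{-2}$. The task has three parts, all contained in the unit ball.

- The *base trajectories* form $U_{\rm base}=\{\sum_j\pm b_j\}$. Their convex hull contains the ball of radius $1-\delta$ of $H$.
- Each base trajectory $f$ has $k$ *decoys* $f^{(i)}=f-\rho(f+Ae_i)$. We call $f$ the base of these decoys and of itself.
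- $U_{\rm net}$ is a finite $\varepsilon$-net of the ball of radius $1-\varepsilon$ of $H\oplus T$, contained in that ball.

The starting trajectory is any base trajectory. Since $\|w^*_H\|\to\beta$ and $\|w^*_S\|\to0$ in probability, part i) holds, and every base trajectory or decoy has utility at most $\alpha+2\varepsilon$. The main task is to show that $U_{\rm net}$ is never demonstrated.

Consider a set of judgments, each between two trajectories with different bases. Let $d$ range over the base of the winner minus the base of the loser, and define the cone
$$K=\{y\in H:\ \langle y,d\rangle\ge0\text{ for all }d\}.$$
Call the set *wide* if some $a\in H$ with $\|a\|\le1$ has $\langle a,d\rangle\ge\mu$ for all $d$. Let $\nu$ be the uniform law on $\{w\in\mathbf W:w_H\in K\}$.

**Claim 1** The likelihood $L$ of a wide set of judgments satisfies
$$\mathbf 1\{w_H\in K+ha\}\le L(w)\le\mathbf 1\{w_H\in K-ha\}. \tag{3}$$
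The corresponding posterior is within $O(D^{-10})$ of $\nu$ in total variation.

*Proof.* Each margin differs from $\langle w,d\rangle$ by at most $2\rho(1+A)$, and $M_A\le\rho$. This gives (3).

Both bounds in (3) also bound $\mathbf 1\{w_H\in K\}$, so it remains to compare their integrals. Write $w=\gamma/\|\gamma\|$ with $\gamma$ standard Gaussian. The translation $\gamma\mapsto\gamma+3hDa$ maps $\{\|\gamma\|\le D,\ w_H\in K-ha\}$ into $\{w_H\in K+ha\}$. On this set it changes the Gaussian density by a factor $1+O(hD^2)=1+O(D^{-10})$.

The event $\|\gamma\|>D$ has probability at most $e^{-D^2/3}$. This is negligible, because $\{w_H\in K+ha\}$ contains $\{\|\gamma_H-a\|\le\mu/4,\ \|\gamma\|\le D\}$, which has probability $e^{-O(D\log D)}$. □

Consider first the *ideal run*, in which every answer is correct. Let $\sigma$ be the first time at which either the history is not wide or $\max_{U_{\rm base}}G_t<\tau$.

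**Claim 2** At every time $t<\sigma$, the challenger is a base trajectory.

*Proof.* By induction, the history involves only base trajectories. Let $G^\nu$ be the gain computed under $\nu$. By Claim 1, $|G_t-G^\nu|=O(D^{-10})$ on $U$.

Let $\gamma$ be standard Gaussian conditioned on $\gamma_H\in K$. As $K$ is a cone, $\|\gamma\|$ and $\|\gamma_H\|$ keep their unconditioned laws, and
$$G^\nu(u)=\mathbb E\langle\gamma,u-u_t\rangle^+/\,\mathbb E\|\gamma\|.$$
By (F2) and $\Pr(\|\gamma\|>2\sqrt D)\le e^{-cD}$, any $f$ with $G^\nu(f)\ge\tau/2$ satisfies
$$\nu\big(|\langle w,f-u_t\rangle|\le y\big)\le Cy/\tau+e^{-cD}. \tag{4}$$

*No $v\in U_{\rm net}$ is selected.* Let $\xi\in H$ be an independent centered Gaussian vector with covariance $I/N$, and put $v'=v_H+(1+\varepsilon/8)\|v_T\|\xi$. Given $\gamma_H$, the variables $\langle\gamma,v-u_t\rangle$ and $\langle\gamma,v'-u_t\rangle$ are Gaussian with the same mean. The second has at least the variance of the first, except for a set of $\gamma_H$ of probability at most $e^{-cD}$. Also $\|v'\|\le1-\varepsilon/2$, except with probability at most $e^{-cD}$. Bounding the exceptional contributions by the Cauchy–Schwarz inequality gives
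$$G^\nu(v)\le\max\{G^\nu(y):\ y\in H,\ \|y\|\le1-\varepsilon/2\}+e^{-c'D}.$$

For such a $y$, the point $u_t+(1+\varepsilon/8)(y-u_t)$ has norm at most $1-\varepsilon/4$, so it lies in the convex hull of $U_{\rm base}$. Its gain is $(1+\varepsilon/8)G^\nu(y)$. Since $G^\nu$ is convex,
$$G_t(v)\le\frac{\max_{U_{\rm base}}G_t}{1+\varepsilon/8}+O(D^{-10})<\max_{U_{\rm base}}G_t .$$

*No decoy is selected.* We use the fixed-point property behind Query Iteration [14]. Suppose that $u=f^{(i)}$ is selected. Let $E=\{\langle w,u-u_t\rangle>0\}$ and $m=\mathbb E_t[w\mathbf 1_E]$. For all $u'\in U$,
$$\langle m,u'-u_t\rangle\le G_t(u')\le G_t(u)=\langle m,u-u_t\rangle .$$
Put $s=\max_{U_{\rm base}}\langle m,\cdot\rangle$. Then $s\le\langle m,u\rangle\le(1-\rho)s+\rho A|\langle m,e_i\rangle|$, so $s\le A|\langle m,e_i\rangle|$. As $U_{\rm base}$ is symmetric, we also have $\tau\le G_t(u)\le2s+\rho A$. Hence $|\langle m,e_i\rangle|\ge\tau/(3A)$.

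On the other hand, $p_t$ is invariant under $z_i\mapsto-z_i$. This reflection preserves membership in $E$ unless $|\langle w,f-u_t\rangle|\le\rho(1+A)$. Since $f$ is within $\rho(1+A)$ of $u$, we have $G^\nu(f)\ge\tau/2$. So (4) and Claim 1 give $|\langle m,e_i\rangle|=O(D^{-10})$, a contradiction. □

Write $f_*=u_\sigma$ and $\mathrm{gap}(w)=\max_{f\in U_{\rm base}}\langle w,f-f_*\rangle$. Let $K_\sigma$ and $\nu_\sigma$ be the cone and its law at time $\sigma$.

**Claim 3** With probability $1-o(1)$:

- all comparisons up to time $\sigma$ have true margin larger than $\mu$, so the actual run coincides with the ideal one until then;
- $\langle w^*,f_*-f\rangle\ge D^{-4}$ for every base trajectory $f\ne f_*$;
- $\nu_\sigma(\mathrm{gap}=0)\ge1/2$.

*Proof.* Given the ideal history, $w^*$ has law $\nu$. Each round before $\sigma$ thus raises the incumbent's true utility by at least $\tau/2$ in conditional expectation. Utilities lie in $[-1,1]$, so $\mathbb E\sigma\le4/\tau$.

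By (4), the probability that one of these rounds has absolute margin at most $\mu$ is at most $(4/\tau)(C\mu/\tau+e^{-cD})=O(1/D)$. Otherwise the vector $a=w^*_H$ shows that the history at time $\sigma$ is wide.

When that history is wide, all base gains at time $\sigma$ are below $\tau$. Writing $f_*=\sum_js_jb_j$ with $s_j=\pm1$, we have
$$\mathrm{gap}(w)=\sum_j\langle w,-2s_jb_j\rangle^+ .$$
Each term is the integrand of the gain of a base trajectory. Hence $\mathbb E_{\nu_\sigma}\mathrm{gap}\le2J\tau=O(D^{-5})$, and $\mathrm{gap}(w^*)<D^{-4}$ with probability $1-O(1/D)$.

By a union bound, $\min_j|\langle w^*,b_j\rangle|>D^{-4}$ with probability $1-O(D^{-1/2})$. These two events together force $s_j\langle w^*,b_j\rangle>D^{-4}$ for all $j$, which gives the second item. The third follows from Markov's inequality, since $\nu_\sigma(\mathrm{gap}>0)$ is the conditional probability that $\mathrm{gap}(w^*)>0$. □

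Assume from now on that the events of Claim 3 hold. Then $f_*$ surely beats every trajectory that has another base. It also surely beats its own decoys, since
$$\rho\big(\langle w^*,f_*\rangle+A\langle w^*,e_i\rangle\big)\ge\rho\big((1-\delta)\beta-o(1)\big)>\alpha\rho\ge M_E .$$

**Claim 4** At no time $t\ge\sigma$ is a trajectory of $U_{\rm net}$ selected.

*Proof.* By induction, none has been selected so far, so the incumbent is $f_*$. Put $x=\langle w,f_*\rangle$ and $\tilde F(y)=F(y/(1-\varepsilon/2))$. Then
$$L_t(w)=L(w)\prod_{j\le k}\tilde F(x+Az_j)^{n_j},$$
where $n_j$ counts the demonstrations of $f_*^{(j)}$. The factor $L$ satisfies (3), with $a=w_H^*$ and a cone $K$ such that $K_\sigma\cap\{\mathrm{gap}=0\}\subset K\subset K_\sigma$.

Let $n=n_i$ be the smallest count, and let $v\in U_{\rm net}$. We show that $G_t(f_*^{(i)})>G_t(v)$, whatever the counts are.

*Step 1: directions in the cone.* Let $\omega$ be a uniform unit vector of $K$. By Claim 3 and (F1),
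$$\Pr(\langle\omega,f_*\rangle\ge1-\delta)\ge1/2. \tag{5}$$
Let $\gamma$ be standard Gaussian in $H$, conditioned on $K$. The $2$-Lipschitz function $\langle\gamma,f_*\rangle-(1-\varepsilon/2)\|\gamma\|$ exceeds $\varepsilon\sqrt N/8$ with probability at least $1/3$. By (F3), it is negative with exponentially small probability.

Combining this with concentration on the sphere gives a constant $c_1>0$ such that
$$\Pr(\langle\omega,f_*\rangle<1-\varepsilon/2)+\Pr(\langle\omega',v_T\rangle>\varepsilon r_0/3)\le e^{-c_1D}, \tag{6}$$
where $\omega'$ is a uniform unit vector of $T$.

*Step 2: upper bound on $G_t(v)$.* Under the prior, $(w_H,z)$ has density proportional to $(1-\|w_H\|^2-\|z\|^2)^\kappa$ on the unit ball, with $\kappa=(\dim T-2)/2\le D/2$. The direction of $w_T$ is uniform and independent of $(w_H,z)$.

On the support of $L$, write $w_H=r\omega-ha$, with $\omega$ a unit vector of $K$. Then $r^2\le\|w_H\|^2+3h$. If moreover $\langle w,v\rangle>x$, then
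$$x\le\min(r,1-\varepsilon)+h,\qquad \langle w_T,v_T\rangle>r\big(\langle\omega,f_*\rangle-1+\varepsilon\big)-2h .$$
For $r\ge r_0$, the last inequality forces one of the two events in (6).

Let $\chi(r)=1$ for $r<r_0$ and $\chi(r)=e^{-c_1D}$ otherwise. On the domain $r\ge0$, $r^2+\|z\|^2\le1+3h$, define
$$\Phi(r,z)=\chi(r)\,r^{N-1}\,(1+3h-r^2-\|z\|^2)^\kappa\prod_j\tilde F\big(\min(r,1-\varepsilon)+h+Az_j\big)^{n_j}.$$
This domain has bounded volume in $\mathbb R^{k+1}$. Integrating in polar coordinates gives
$$G_t(v)\le C\,\Gamma\,\sup\Phi, \tag{7}$$
where $\Gamma>0$ collects the normalizing constants and the solid angle of $K$.

Since $(N-1)/(N-1+2\kappa)\to\beta^2<(1-\varepsilon)^2$, the function $\Phi$ is nonincreasing in $r$ for $r\ge1-\varepsilon$. The supremum may thus be restricted to $r\le1-\varepsilon$.

*Step 3: a region in which the decoy wins.* Fix $(r,z)$ in the domain, with $r\le1-\varepsilon$. Move it toward $(1,0)$ and reset coordinate $i$:
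$$r'=(1-\zeta)r+\zeta,\qquad z'_j=(1-\zeta)z_j\quad(j\ne i),\qquad z_i'=-(r'+\tfrac12)/A .$$
We have $z_i'^2\le4/A^2=\zeta\varepsilon^2/4$, and
$$\|(1-\zeta)(r,z)+\zeta(1,0)\|^2=(1-\zeta)(r^2+\|z\|^2)+\zeta-\zeta(1-\zeta)\big((1-r)^2+\|z\|^2\big).$$
Therefore
$$1-r'^2-\|z'\|^2\ge(1-\zeta)(1-r^2-\|z\|^2)+\zeta\varepsilon^2/4. \tag{8}$$

Let $\theta>0$ be a small constant, chosen after $k$. Let $Q$ be the set of $w\in\mathbf W$ such that:

- $w_H=r''\omega+ha$, where $r''\in[r',r'+\theta]$ and $\omega$ is a unit vector of $K$ with $\langle\omega,f_*\rangle\ge1-\delta$;
- the coordinates $z''$ of $w$ in $S$ satisfy $\|z''-z'\|_\infty\le\theta$.

By (8), all these values of $(w_H,z'')$ lie inside the unit ball and satisfy
$$1-\|w_H\|^2-\|z''\|^2\ge(1-\zeta)(1+3h-r^2-\|z\|^2). \tag{9}$$
On $Q$ we have $L=1$ and $x\in[r'-\delta-h,\ r'+\theta+h]$. Hence $x+Az_i''\in[-3/4,-1/4]$, so $f_*^{(i)}$ beats $f_*$ by at least $\rho/4$ on $Q$.

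*Step 4: the likelihood is no smaller on $Q$.* Put $y_j=r+h+Az_j$. For $j\ne i$, on $Q$,
$$x+Az_j''\ \ge\ (1-\zeta)y_j+\zeta-\delta-2h-A\theta\ \ge\ \min(y_j,1-\varepsilon/2)+\zeta\varepsilon/4 .$$
As $\tilde F=1$ beyond $1-\varepsilon/2$, it follows that $\tilde F(x+Az_j'')\ge\tilde F(y_j)$.

Since $\|z\|^2\le2$, all but at most $32A^2/\varepsilon^2$ indices have $|Az_j|\le\varepsilon/4$. For these indices, $y_j\in[-1/4,\,1-2\varepsilon/3]$. On this compact interval, $\tilde F(y+\zeta\varepsilon/4)\ge e^{c_2}\tilde F(y)$ for a constant $c_2>0$ that does not depend on $k$. Fix $k$ so that
$$(k-1-32A^2/\varepsilon^2)\,c_2\ge-\log\tilde F(-3/4).$$
Every count is at least $n$, so these indices compensate for the factor of index $i$, which is at least $\tilde F(-3/4)^n$. Hence $L_t\ge\prod_j\tilde F(y_j)^{n_j}$ on $Q$.

*Step 5: comparison.* Integrating over $Q$ and using (5) and (9) gives
$$G_t(f_*^{(i)})\ge c\,\rho\,\Gamma\ r'^{\,N-1}(1-\zeta)^\kappa\,(1+3h-r^2-\|z\|^2)^\kappa\prod_j\tilde F(y_j)^{n_j}.$$
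Here $(1-\zeta)^\kappa\ge e^{-\zeta D}$. Moreover $r'^{\,N-1}\ge e^{2\zeta D}\chi(r)\,r^{N-1}$:

- for $r\ge r_0$, because $r'\ge r$ and $c_1\ge2\zeta$;
- for $r<r_0$, because $r'\ge(1+6\zeta/\beta^2)r\ge e^{3\zeta/\beta^2}r$ and $N-1\ge2\beta^2D/3$.

Taking the supremum over $(r,z)$ yields
$$G_t(f_*^{(i)})\ge c\,D^{-25}e^{\zeta D}\,\Gamma\sup\Phi .$$
Since $\sup\Phi>0$, this exceeds the bound (7) for large $D$, uniformly in $t$. □

Thus $U_{\rm net}$ is never demonstrated and every judgment is correct, which proves ii).

It follows that $L_t$ never depends on $w_T$, so $m=\mathbb E_tw$ has $m_T=0$. A trajectory of $U_{\rm net}$ then has expected utility at most $(1-\varepsilon)\|m_H\|$, while some base trajectory has expected utility at least $(1-\delta)\|m_H\|$. If $m_H=0$, the trajectories of $U_{\rm net}$ tie with the incumbent. In both cases $\hat u_t$ is a base trajectory or a decoy, which proves iii). □

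### 5.5 Proof of Corollary 2

In the task of Theorem 2, let $\hat u$ be any returned trajectory. Put $a=\langle w^*,\hat u\rangle\le\alpha+2\varepsilon$ and $d=w^*-\alpha\hat u$. Then
$$\langle w^*,d\rangle=1-\alpha a>0,\qquad (1-\alpha)^2\le\|d\|^2\le1-2\alpha a+\alpha^2 .$$
The identity
$$(1-\alpha a)^2-(1-\alpha^2)(1-2\alpha a+\alpha^2)=\alpha^2(a-\alpha)^2$$
gives $\langle w^*,d\rangle\ge\sqrt{1-\alpha^2}\,\|d\|$.

With $s=\sqrt\varepsilon$,
$$\|\hat u+sd\|^2\le(1-s\alpha)^2+2s(1-s\alpha)(\alpha+2\varepsilon)+s^2=1+O(\varepsilon).$$
The component of $\hat u+sd$ in $S$ is $o(1)$, so some $u\in U_{\rm net}$ lies within $O(\varepsilon)$ of this point. For this trajectory,
$$\langle w^*,u-\hat u\rangle\ge\big(\sqrt{1-\alpha^2}-O(\sqrt\varepsilon)\big)\,\|u-\hat u\|.$$
Letting $\varepsilon\to0$ proves the first statement. The second follows because a cap $\mathcal C_{\alpha'}$ would give (1) with the factor $\sqrt{1-\alpha'^2}$. □
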